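# The random consistency that survives learning by the pure accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract**

A person who guesses many times and reports only the best attempt appears to know something. A learning algorithm treats its hypothesis space in the same way. The pure accuracy (PA), which equals Cohen's $\kappa$, removes the random consistency of a single classifier under every class distribution. We ask how much random consistency returns when the PA is maximized, and whether this amount is still insensitive to the class distribution. Let $R$ be the largest PA attained on $N$ randomly labeled instances with minority ratio $p$. For threshold tuning, we prove that $\mathbb ER^2\le 4/N$ for all $N$ and $p$, with 4 the best constant. The variable $\sqrt N R$ has a Rayleigh limit free of $p$ if and only if $Np^2\to\infty$, and we find the limit laws in the remaining regimes. Among the purified cost-sensitive measures, the PA uniquely minimizes both the constant and the limiting tail. For a general hypothesis space, the worst case of $\mathbb ER$ has the exact order $\min\{1,\sqrt{s/N}\}$, where $s$ is the star number centered at the all-negative classifier. The proof rests on an optimal local maximal inequality, which also gives a new generalization bound for the PA.

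**Keywords** Random consistency · Pure accuracy · Class imbalance · Threshold tuning · Star number

## 1 Introduction

An examiner can correct for guessing so that a student without knowledge scores zero on average. If the student may hand in several answer sheets and keep the best mark, the correction no longer suffices. Selection brings the luck back.

In classification, Wang et al. (2020) call lucky agreement *random consistency* and remove it from the accuracy. They show that the resulting pure accuracy (PA) of a random guess stays near zero whatever the class distribution of the guess. They then learn classifiers by maximizing the empirical PA, in particular by tuning the threshold of an estimated posterior probability.

This second step is a selection. The learnt classifier typically has a positive empirical PA even when the labels carry no information. We call this value the *residual random consistency* and study the following question.

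> How much random consistency does learning by the PA put back, and for which hypothesis spaces does it remain insensitive to the class distribution?

One might expect the noise of the PA to be governed by the number $Np$ of minority instances, as that of the balanced accuracy is. For threshold tuning we show that it is governed by $N$ alone. We also identify all the hypothesis spaces for which a bound of this kind holds.

### 1.1 Related work

The chance level of a fixed classifier is well understood. It is studied under the names of equitability (Hogan et al. 2010), constant baseline (Gösgens et al. 2021) and Dutch Draw (van de Bijl et al. 2022). In these works the classifier is not chosen after seeing which instances are positive.

Selection of a cut point has been analyzed for the chi-square statistic (Miller and Siegmund 1982) and for standardized rank statistics (Lausen and Schumacher 1992). There the cut point is confined to an inner range to obtain a limit. The PA needs no such restriction. At $p=1/2$ the tuned PA is the one-sided two-sample Kolmogorov–Smirnov statistic, whose limit is classical (Smirnov 1939). We know of no treatment of the tuned PA for unequal classes.

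On the side of learning theory, the VC bound of Wang et al. (2020, Theorem 5) controls deviations of order $p^{-1}\sqrt{d\ln(N/d)/N}$, where $d$ is the VC dimension. Wang et al. (2023) obtained a tighter bound through a self-bounding property. Della Vecchia (2026) analyzes plug-in rules for linear-fractional measures, and Holzmann and Klar (2024) study the population-optimal rule for $\kappa$ under imbalance. These works do not address the law of the optimized chance level.

Our general results use the star number (Hanneke and Yang 2015; Hanneke 2024), which bounds the capacity function in the local inequalities of Giné and Koltchinskii (2006). We compare with those inequalities in Sect. 5.1. The same parameter appears in extremal set theory (Füredi and Tuza 1985) and in code sparsification (Brakensiek and Guruswami 2025; Lovett et al. 2026).

### 1.2 Contributions

We answer the question with exact constants for threshold tuning, and up to universal constants for every hypothesis space.

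- We prove a finite-sample bound for threshold tuning that does not involve the class ratio and has the best possible constant (Theorem 1).
- We find the limit law in every imbalance regime, with a transition at $p\asymp N^{-1/2}$ (Theorems 2 and 3).
- We show that the star number determines the worst-case residual random consistency (Theorem 5). The underlying maximal inequality (Theorem 4) also yields a generalization bound for informative labels (Theorem 6).

Section 2 gives the definitions. Section 3 treats threshold tuning, Sect. 4 extreme imbalance, and Sect. 5 general hypothesis spaces. Section 6 concludes. A statement carrying a reference is due to the cited authors. Proofs are collected in the Appendix.

## 2 Preliminaries

Consider classifiers $h:\mathcal X\to\{+1,-1\}$. Write $p=\mathbb P(Y=+1)$, $q=\mathbb P(h(X)=+1)$ and $TP=\mathbb P(h(X)=Y=+1)$. Let $A$ be the accuracy and $RA=pq+(1-p)(1-q)$ the random accuracy.

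**Definition 1** (Cohen 1960; Wang et al. 2020) The pure accuracy is
$$PA(h)=\frac{A-RA}{1-RA}=\frac{2(TP-pq)}{p+q-2pq}.$$

The same correction can be applied to the cost-sensitive loss $\rho FP+(1-\rho)FN$ with $\rho\in(0,1)$, where $FP=q-TP$ and $FN=p-TP$. It gives the weighted kappa of Bloch and Kraemer (1989):
$$PA_\rho(h)=\frac{TP-pq}{\rho(1-p)q+(1-\rho)p(1-q)}.$$
Every $PA_\rho$ equals 0 at chance and 1 for a perfect classifier, so these measures share one scale. We have $PA_{1/2}=PA$. The choice $\rho=1/(1+\beta^2)$ gives the purified $F_\beta$-measure, and $\rho=p$ gives the purified balanced accuracy.

Hats denote empirical values, $x^+=\max\{x,0\}$, and $K,K_1,K_2,\dots$ denote universal constants.

### 2.1 The definition of residual random consistency

**Definition 2** Fix instances $x_1,\dots,x_N$, not necessarily distinct, and an integer $1\le m\le N-1$. Put $p=m/N$. Label a uniformly random set of $m$ positions as positive and the others as negative. The *residual random consistency* of a hypothesis space $\mathcal H$ is
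$$R_\rho=\max_{h\in\mathcal H}\widehat{PA}_\rho(h)^+,\qquad R=R_{1/2}.$$

If the labels of an i.i.d. sample are independent of the features, this is their exact law given the features and $m$. Thus $R$ is the value that maximization of the PA reports on the data used for the maximization.

A *score* is a real function on $\mathcal X$ that does not depend on these labels, such as a posterior estimate learnt on other data. Its *threshold rules* predict $+1$ where the score exceeds a threshold. Any threshold search, including the interval search of Wang et al. (2020), attains an empirical PA of at most the corresponding $R$.

## 3 On the advantages of the pure accuracy after threshold tuning

We begin with a bound that holds for every sample size and class ratio.

**Theorem 1** *Let $\mathcal H$ consist of the threshold rules of $M$ scores. For all $N$, $m$ and $\rho$,*
$$\mathbb ER_\rho^2\le\frac{M}{\rho(1-\rho)N}.\tag{1}$$
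*For each $M$ and $\rho$, the constant cannot be lowered. For one score without ties, at every class ratio,*
$$2^{-12}/N\le\mathbb ER^2\le 4/N.\tag{2}$$

So the root mean square of the tuned PA has order $N^{-1/2}$, whether the sample has $N/2$ positive instances or only one. The constant in (1) is smallest exactly at $\rho=1/2$.

Over a wide range of class ratios, the whole limit distribution is free of $p$.

**Theorem 2** *Consider one score without ties, and fix $\rho$. If $p=p_N\le1/2$ and $Np^2\to\infty$, then for all $x>0$,*
$$\mathbb P(\sqrt N R_\rho>x)\to\exp\{-2\rho(1-\rho)x^2\}.$$
*In particular, $\mathbb P(\sqrt NR>x)\to e^{-x^2/2}$.*

The reason is that $p$ enters the limiting process only through a change of time, which does not affect a maximum over all thresholds. Theorem 2 also gives a new argument for the PA: among the measures $PA_\rho$, it alone has the stochastically smallest limiting residual random consistency.

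**Example 1** (A common critical value) Under the conditions of Theorem 2, the asymptotic 5% critical value of the tuned PA is $\sqrt{2\ln20/N}\approx2.45/\sqrt N$. The one-sided critical value for a fixed classifier with $q=p$ is $1.645/\sqrt N$. Tuned noise exceeds the latter with limiting probability about $0.26$.

## 4 Analysis of threshold tuning under extreme imbalance

A random classifier with $q=p$ finds $Np^2$ true positives on average. When this number stays bounded, the Gaussian approximation fails.

**Theorem 3** *Consider one score without ties. If $N\to\infty$ and $Np^2\to\lambda\in[0,\infty)$, then for all $y>0$,*
$$\mathbb P(R\le2py)\to\frac{y}{1+y}\sum_{j=0}^{\lfloor\lambda y\rfloor}\frac1{j!}\left(\frac{j-\lambda y}{1+y}\right)^{j}\exp\left(\frac{\lambda y-j}{1+y}\right).\tag{3}$$
*For $\lambda=0$ the limit is $y/(1+y)$.*

The right side of (3) is Erlang's waiting-time formula, with a load and a level that both vary with $y$. At $\lambda=0$ it reduces to the law of Daniels (1945).

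In this regime $\sqrt NR$ tends to zero if $\lambda=0$. If $\lambda>0$, its limiting distribution function has a positive slope at the origin, unlike the Rayleigh law. Passing to subsequences gives the following consequence.

**Corollary 1** *For one score without ties, $p\le1/2$ and $N\to\infty$, the variable $\sqrt NR$ converges to the standard Rayleigh law if and only if $Np^2\to\infty$.*

**Example 2** (Benchmark data) The four most imbalanced data sets in Wang et al. (2020) are Dermatology, Wilt, Flare and Winequality-red. If one fifth of each is used for tuning, $Np^2$ is about $0.22$, $2.8$, $0.35$ and $0.35$, respectively. The regime of Theorem 3 therefore occurs at ordinary sample sizes.

## 5 Residual random consistency in a general hypothesis space

A finite VC dimension does not preserve the insensitivity to the class distribution.

**Example 3** (Intervals) Let $\mathcal H$ be the intervals on the line, and fix $p=1/r$ for an integer $r\ge2$. Divide $N=rm$ distinct instances into $r$ consecutive blocks. By the hypergeometric central limit theorem, $\sqrt N$ times the best PA of a block converges to $\max_{i\le r}(Z_i-\bar Z)/\sqrt{1-p}$, with independent standard normal $Z_i$. This grows like $\sqrt{2\ln(1/p)}$ as $p\to0$.

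The obstacle is the number of separate ways to predict a small positive region.

**Definition 3** (Hanneke and Yang 2015; Hanneke 2024) The *star number* of a family $\mathcal F$ of sets, centered at the empty set, is the supremum of the integers $s$ for which there are points $z_1,\dots,z_s$ and sets $F_1,\dots,F_s\in\mathcal F$ with
$$z_j\in F_i\iff i=j.$$
The star number of $\mathcal H$ is that of its positive regions $\{x:h(x)=+1\}$.

We use only this centered version. It is at least the VC dimension. It is at most $M$ for the threshold rules of $M$ scores, and at most $g$ for rules with a separate threshold in each of $g$ groups. It equals $2n$ for decision stumps on $\mathbb R^n$. It is infinite for intervals and for half-planes.

### 5.1 A local maximal inequality

The next two lemmas bound the size and the Rademacher complexity of a family of small sets.

**Lemma 1** (Füredi and Tuza 1985; see also Lovett et al. 2026) *A family of sets of size at most $k$ with star number at most $s$ has at most $\binom{k+s}{s}$ members.*

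**Lemma 2** *Let $\mathcal G$ be such a family of subsets of $\{1,\dots,n\}$, with $s\ge1$. For independent uniform signs $\sigma_i$,*
$$\mathbb E\max_{G\in\mathcal G}\Big(\sum_{i\in G}\sigma_i\Big)^2\le K_1sk.$$

**Theorem 4** *Let $\mathcal F$ be a countable family of measurable sets with star number at most $s$, where $s\ge1$. Let $\mu_n$ be the empirical measure of $n$ independent draws from a probability measure $\mu$. For all $n\ge1$ and $a>0$,*
$$\mathbb E\sup_{F\in\mathcal F:\ \mu(F)\le a}|\mu_n(F)-\mu(F)|^2\le K\,\frac{sa}{n}.\tag{4}$$
*Conversely, if $\mathcal F$ has star number $s$, no factor below $s-1$ can replace $Ks$ for all $\mu$, $n$ and $a$. If the star number is infinite, no finite factor can.*

For VC dimension $d$, the classical envelope bound (van der Vaart and Wellner 1996, Theorem 2.14.1) gives the order $dsa/n$, which can be quadratic in $s$. The capacity bounds of Giné and Koltchinskii (2006) give $dLa/n+(dL/n)^2$ with $L=\ln(es)$. The latter is preferable when $d\ll s$ and $na$ is large, but its second term does not decrease with $a$, which rules out a bound free of the class ratio. Inequality (4) has neither the logarithm nor the second term.

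### 5.2 The characterization

**Theorem 5** *Let $\mathcal H$ contain a non-constant classifier and have star number $s\le\infty$. For every $N\ge2$,*
$$\frac1{23}\min\Big\{1,\sqrt{\frac sN}\Big\}\le\sup\mathbb ER\le\sup\sqrt{\mathbb ER^2}\le K\min\Big\{1,\sqrt{\frac sN}\Big\},$$
*where the suprema run over all $x_1,\dots,x_N$ and all $1\le m\le N/2$.*

The case $m>N/2$ follows by exchanging the two labels.

Theorem 5 gives a dichotomy. If $s$ is finite, the residual random consistency is $O(N^{-1/2})$ uniformly over class distributions. If $s$ is infinite, its worst case does not tend to zero. No intermediate rate occurs.

For decision stumps on $n\le N$ features, the worst case has order $\sqrt{n/N}$, although their VC dimension grows only logarithmically in $n$.

### 5.3 A generalization bound

Theorem 4 also applies when the labels are informative. Here the sample is i.i.d. and $p$ is the population class ratio.

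**Theorem 6** *Let $\mathcal H$ be countable with star number at most $s$, where $s\ge1$. Let $0<p\le1/2$, $\kappa=\sup_{h\in\mathcal H}PA(h)^+$, $\delta\in(0,1)$ and $\ell=\ln(3/\delta)$. If $Np\ge K(s+\ell)$, then with probability at least $1-\delta$,*
$$\sup_{h\in\mathcal H}|\widehat{PA}(h)-PA(h)|\le K\left(\sqrt{\Big(1+\frac\kappa p\Big)\frac{s+\ell}{N}}+\frac{\ell}{Np}\right).$$

For threshold tuning at a fixed confidence level, this is always $O((Np)^{-1/2})$, compared with $O(p^{-1}\sqrt{\ln N/N})$ in Wang et al. (2020). For a weak signal $\kappa=O(p)$ and $Np^2\ge1$, it is $O(N^{-1/2})$ with no dependence on the class ratio.

## 6 Conclusion

Maximizing the PA restores part of the random consistency that the measure removes. For threshold tuning, the root mean square of this part is at most $2/\sqrt N$ under every class distribution, and its limit law is free of the class ratio whenever $p\gg N^{-1/2}$. For a general hypothesis space, a uniform bound of this order holds exactly when the star number is finite.

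We have not determined the best constant in Theorem 5. Theorem 1 suggests the bound $\mathbb ER^2\le4s/N$, which we leave open.

## Appendix: Proofs

We use the comparison theorem of Hoeffding (1963) in its vector form (van der Vaart and Wellner 1996, Proposition A.1.9): the expectation of a convex function of a sample sum is no larger under sampling without replacement than under sampling with replacement.

For Theorems 1–3, sort the instances by decreasing score. Breaking ties by a fixed rule only enlarges the set of threshold rules. Let $\xi_i\in\{0,1\}$ indicate that the $i$th label is positive, and put
$$S_k=\sum_{i\le k}\xi_i,\qquad C_k=S_k-pk,$$
$$D_k=\rho(1-p)k+(1-\rho)p(N-k)=(1-\rho)m+(\rho-p)k.$$
Then $D_k>0$, $C_0=C_N=0$, and
$$R_\rho=\max_{0\le k\le N}\frac{C_k}{D_k},\qquad \mathbb EC_k^2=\frac{p(1-p)k(N-k)}{N-1}.\tag{5}$$
By exchangeability, $S_k/k$ is a reverse martingale. Doob's inequality gives, for $z>0$,
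$$\mathbb P\Big(\max_{k\ge k_0}\frac{C_k}{k}>z\Big)\le\frac{p(1-p)(N-k_0)}{z^2k_0(N-1)}.\tag{6}$$

### Proof of Theorem 1

*Upper bound.* The square of a maximum of $M$ nonnegative variables is at most the sum of their squares, so we may take $M=1$. Reversing the order and exchanging the labels replaces $(p,\rho)$ by $(1-p,1-\rho)$ and $(C_k,D_k)$ by $(C_{N-k},D_{N-k})$. We may therefore assume $\rho\ge p$.

The argument is a cyclic analogue of the stationarity argument behind Kingman's (1962) queueing bound. For $t>0$ define
$$V_t=\max_{0\le k\le N-1}(C_k-tD_k),\qquad\zeta=\xi_N-p,\qquad z=t(\rho-p)\ge0.$$
Then $\{R_\rho>t\}=\{V_t>0\}$. Write $P_t$ for the probability of this event.

The rotated sequence $(\xi_N,\xi_1,\dots,\xi_{N-1})$ has the same law as the original one. Mark its quantities with a prime. We have $C'_{k+1}=C_k+\zeta$ and $tD_{k+1}=tD_k+z$. Since $C'_k-tD_k<0$ for $k=0$ and $k=N$,
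$$(V_t')^+=(V_t+\zeta-z)^+.$$
It follows that $(V_t+\zeta)^+\ge(V_t')^++z\mathbf I\{V_t'>0\}$. Taking expectations,
$$\mathbb E(V_t+\zeta)^+-\mathbb EV_t^+\ge t(\rho-p)P_t.\tag{7}$$

On $\{V_t>0\}$, let $T\le N-1$ be the first $k$ with $C_k>tD_k$. On $\{T=k\}$,
$$\mathbb E[\zeta\mid\xi_1,\dots,\xi_k]=-\frac{C_k}{N-k}\le-\frac{tD_k}{N-k}\le-t(1-\rho)p.$$
Summing over $k$ gives
$$-\mathbb E[\zeta\,\mathbf I\{V_t>0\}]\ge t(1-\rho)pP_t.\tag{8}$$

Let $B(v,\zeta)=(v+\zeta)^+-v^+-\zeta\mathbf I\{v>0\}$. Adding (7) and (8),
$$\mathbb EB(V_t,\zeta)\ge\rho(1-p)\,tP_t.\tag{9}$$
The function $B(\cdot,\zeta)$ is nonnegative. It equals $|v+\zeta|$ between $0$ and $-\zeta$ and vanishes outside that interval, so its integral is $\zeta^2/2$.

For each labeling, $t\mapsto V_t$ is continuous and piecewise linear, with slopes at most $-\min_kD_k=-(1-\rho)m$. A change of variables yields
$$\int_0^\infty B(V_t,\zeta)\,dt\le\frac{\zeta^2}{2(1-\rho)m}.$$
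Now integrate (9), using $\int_0^\infty tP_t\,dt=\mathbb ER_\rho^2/2$ and $\mathbb E\zeta^2=p(1-p)$:
$$\rho(1-p)\,\mathbb ER_\rho^2\le\frac{p(1-p)}{(1-\rho)m}.$$
Since $p/m=1/N$, this is (1).

*Sharpness.* Fix $m$ and $J$, and let $N\to\infty$. Choose $M$ scores without ties whose lists of top $J$ instances are disjoint. For each list and each $k\le J$, consider the event that its $k$th instance is the only positive one among these $MJ$ instances. These events are disjoint, and each has probability $(1+o(1))m/N$. On such an event $R_\rho\ge(1-pk)/D_k$. Hence
$$\liminf_{N\to\infty}N\,\mathbb ER_\rho^2\ge Mm\sum_{k=1}^J\frac1{((1-\rho)m+\rho k)^2}.$$
By comparison with an integral, the limit of the right side as $J\to\infty$ is at least $Mm/[\rho((1-\rho)m+\rho)]$. This tends to $M/[\rho(1-\rho)]$ as $m\to\infty$.

*Lower bound in (2).* By the symmetry above, assume $p\le1/2$. Put $v=mp$ and $W=(-C_m)^+$. By (5), $\mathbb EC_m^2\ge v/4$. Hoeffding's comparison and the Chernoff bound give $\mathbb P(W>x)\le e^{-x^2/(2v)}$, so $\mathbb EW^4\le8v^2$.

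Either $\mathbb E(C_m^+)^2\ge v/8$ or $\mathbb EW^2\ge v/8$. In the second case, $\mathbb EC_m=0$ and Hölder's inequality give
$$\mathbb E(C_m^+)^2\ge(\mathbb EC_m^+)^2=(\mathbb EW)^2\ge\frac{(\mathbb EW^2)^3}{\mathbb EW^4}\ge2^{-12}v.$$
Finally, $R\ge C_m^+/m$ and $v/m^2=1/N$. □

### Proof of Theorem 2

We use a discrete form of Doob's (1949) time change. For $0\le k<N$ set
$$X_k=\frac{\sqrt N\,C_k}{p(N-k)},\qquad u_k=\frac{(1-p)k}{p(N-k)}.$$
Then
$$\frac{\sqrt N\,C_k}{D_k}=\frac{X_k}{1-\rho+\rho u_k},\qquad\mathbb EX_k^2=\frac N{N-1}u_k.\tag{10}$$
Let $\pi_k=\mathbb E[\xi_k\mid\xi_1,\dots,\xi_{k-1}]=p(1-X_{k-1}/\sqrt N)$. Direct substitution gives
$$X_k-X_{k-1}=\frac{\sqrt N(\xi_k-\pi_k)}{p(N-k)}.$$
So $X$ is a martingale, and the conditional variance of its $k$th increment is
$$(u_k-u_{k-1})\cdot\frac{\pi_k(1-\pi_k)}{p(1-p)}\cdot\frac{N-k+1}{N-k}.\tag{11}$$

Fix $U>0$. If $u_k\le U$, then $N-k\ge N/(1+U)$, because $p\le1/2$. Three facts follow on this range.

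- The increments of $X$ are bounded by $(1+U)/(p\sqrt N)\to0$.
- The gaps $u_{k+1}-u_k$ are $O(1/m)$, and $m\to\infty$.
- By (10) and Doob's inequality, $\max|X_k|$ is bounded in probability. Hence the last two factors of (11) tend to 1 in probability, uniformly in $k$.

Let $k(u)=\max\{k:u_k\le u\}$. The martingale $X_{k(u)}$ has uniformly vanishing jumps, and its predictable quadratic variation tends to $u$ in probability. By the martingale functional central limit theorem (Helland 1982), it converges on $[0,U]$ to a standard Brownian motion $W_u$. Therefore
$$\max_{k:\,u_k\le U}\frac{\sqrt N\,C_k}{D_k}\Rightarrow\sup_{u\le U}\frac{W_u}{1-\rho+\rho u}.$$

Let $k_0=k(U)+1$. Since $D_k\ge\rho(1-p)k$, inequality (6) gives
$$\mathbb P\Big(\max_{k\ge k_0}\frac{\sqrt N\,C_k}{D_k}>x\Big)\le\frac{N}{(N-1)\rho^2x^2u_{k_0}}\le\frac2{\rho^2x^2U}.$$
Letting $U\to\infty$ shows that $\sqrt NR_\rho\Rightarrow\sup_{u\ge0}W_u/(1-\rho+\rho u)$.

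For $a,b>0$, Brownian motion crosses the line $a+bu$ with probability $e^{-2ab}$ (Doob 1949). Take $a=(1-\rho)x$ and $b=\rho x$. □

### Proof of Theorem 3

Here $p\to0$. Put $\theta=p(1+(1-2p)y)$ and $b=Np^2y$, so that $\theta/p\to1+y$ and $b\to\lambda y$. By (5),
$$\{R>2py\}=\Big\{\max_k(S_k-\theta k)>b\Big\}.\tag{12}$$

*Case $\lambda=0$.* Event (12) implies $\max_{k\ge1}S_k/k>\theta$. By the maximal inequality for a nonnegative reverse martingale, its probability is at most $p/\theta\to1/(1+y)$.

For the converse, let $r$ be the largest integer with $r\theta<1-b$. Then $rp\to1/(1+y)$, so $rm\le N$ eventually. The ballot theorem (Takács 1967) states that exchangeable nonnegative integers $\nu_1,\dots,\nu_N$ with total $c\le N$ satisfy $\nu_1+\dots+\nu_k<k$ for all $1\le k\le N$ with probability $1-c/N$.

Apply it to $\nu_i=r\xi_i$. With probability $rp$, some $k\ge1$ has $rS_k\ge k$. For this $k$ we have $S_k\ge1$ and $S_k-\theta k\ge S_k(1-r\theta)>b$. Thus the probability of (12) tends to $1/(1+y)$.

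*Case $\lambda>0$.* Now $m\to\infty$. Fix $U>0$ and put $k_0=\lceil U/p\rceil$. The law of $(\xi_1,\dots,\xi_{k_0})$ is within total variation distance $4k_0/N\to0$ of that of independent Bernoulli$(p)$ variables (Diaconis and Freedman 1980). The positions of the positive labels, multiplied by $p$, therefore converge on $[0,U]$ to a unit-rate Poisson process $\Pi$. Consequently
$$\max_{k\le k_0}(S_k-\theta k)\Rightarrow\sup_{v\le U}\big(\Pi(v)-(1+y)v\big).$$
A positive value of this supremum is attained at a jump time, so its law has no atom at $\lambda y$.

By (6), the indices $k\ge k_0$ contribute to the probability of (12) at most
$$\frac{p}{k_0(\theta-p)^2}\le\frac1{U(1-2p)^2y^2}.$$
Letting $U\to\infty$ gives
$$\mathbb P(R\le2py)\to\mathbb P\Big(\sup_{v\ge0}\big(\Pi(v)-(1+y)v\big)\le\lambda y\Big).$$
Erlang's formula (see Asmussen and Albrecher 2010, Chapter IV) states that, for $0<\alpha<1$ and $w\ge0$,
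$$\mathbb P\Big(\sup_{v\ge0}\big(\Pi(v)-v/\alpha\big)\le w\Big)=(1-\alpha)\sum_{j=0}^{\lfloor w\rfloor}\frac{(\alpha(j-w))^j}{j!}e^{\alpha(w-j)}.$$
Take $\alpha=1/(1+y)$ and $w=\lambda y$. □

### Proof of Lemma 1

We recall the known argument. List distinct members $F_1,\dots,F_J$ by non-increasing size, so that $F_i\not\subseteq F_j$ for $i<j$. Let $B_j$ be a minimal set that is disjoint from $F_j$ and meets every $F_i$ with $i<j$. By minimality, each $z\in B_j$ satisfies $F_i\cap B_j=\{z\}$ for some $i$. Hence $|B_j|\le s$.

The skew two-families theorem (Frankl 1982) states that $J\le\binom{k+s}s$ whenever $|F_i|\le k$, $|B_i|\le s$, $F_i\cap B_i=\emptyset$ for all $i$, and $F_i\cap B_j\ne\emptyset$ for $i<j$. □

### Proof of Lemma 2

Assume $k\ge1$, and add $\emptyset$ to $\mathcal G$. The process $\sum_{i\in G}\sigma_i$ is sub-Gaussian for the metric $|G\triangle G'|^{1/2}$, whose diameter is at most $\sqrt{2k}$. We bound its packing numbers by the subsampling method of Dudley (1978).

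Let $0<\varepsilon\le\sqrt2$, and suppose that $J\ge2$ members have pairwise symmetric differences larger than $\varepsilon^2k$. Keep each index independently with probability
$$r=\min\{1,\,3\ln J/(\varepsilon^2k)\}.$$
The probability that some two members have the same trace on the kept indices is at most $\binom J2J^{-3}\le1/4$. The probability that the total size of the traces exceeds $2Jrk$ is at most $1/2$. So for some outcome, at least $J/2$ distinct traces have size at most $4rk\le12\varepsilon^{-2}\ln J$.

The traces have star number at most $s$. With $w=(\ln J)/s$, Lemma 1 gives $J/2\le[e(1+12w/\varepsilon^2)]^s$. Since $1+12w/\varepsilon^2\le24\varepsilon^{-2}(1+w/2)$, we obtain
$$w\le\ln(48e/\varepsilon^2)+w/2,\qquad\text{and so}\qquad\ln J\le4s\ln(12/\varepsilon).$$
The entropy integral bound (van der Vaart and Wellner 1996, Corollary 2.2.5) now bounds the $L^2$ norm of the maximum by a universal multiple of
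$$\sqrt{sk}\int_0^{\sqrt2}\sqrt{\ln(12/\varepsilon)}\,d\varepsilon.$$
The integral is finite. □

### Proof of Theorem 4

By monotone convergence, assume that $\mathcal F$ is finite. We may also close $\mathcal F$ under unions, including the empty union. This preserves the star number: if a union meets $\{z_1,\dots,z_s\}$ exactly in $z_i$, then so does one of its members. The union closure plays a similar role in Brakensiek and Guruswami (2025).

With maxima over $\{F\in\mathcal F:\mu(F)\le a\}$, define
$$\Delta=\max n|\mu_n(F)-\mu(F)|,\qquad T=T(n,a)=\max n\mu_n(F),\qquad v=na.$$
We must show that $\mathbb E\Delta^2\le Ksv$.

*Step 1: the case $v\ge s$.* Given the sample, the index sets of the points lying in each such $F$ have size at most $T$ and form a family with star number at most $s$. Symmetrization, Lemma 2 and $T\le v+\Delta$ give
$$\mathbb E\Delta^2\le4K_1s\,\mathbb ET\le4K_1s\big(v+\sqrt{\mathbb E\Delta^2}\big).$$
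Solving this inequality gives $\mathbb E\Delta^2\le K_2(sv+s^2)$ for all $n$ and $a$. This proves (4) when $v\ge s$. It also shows that
$$\mathbb ET(n,a)\le K_3s\qquad\text{whenever }na\le s.\tag{13}$$

*Step 2: the mean of $T$ when $v<s$.* Let $c=\lfloor\sqrt{s/v}\rfloor\ge\frac12\sqrt{s/v}$. Split a sample of size $cn$ into $c$ blocks of size $n$, and choose in each block a set attaining $T(n,a)$. The union of these sets belongs to $\mathcal F$ and has measure at most $ca$. It contains every point counted in any block. Since $(cn)(ca)\le s$, inequality (13) gives
$$c\,\mathbb ET(n,a)\le\mathbb ET(cn,ca)\le K_3s.$$
Hence $\mathbb ET\le2K_3\sqrt{sv}$.

*Step 3: the variance of $T$.* Deleting a sample point lowers $T$ by at most 1. It can do so only if that point lies in a fixed maximizing set. The Efron–Stein inequality therefore gives $\operatorname{Var}T\le\mathbb ET$.

Let $E$ be the union of all members of measure at most $a$. In a minimal cover of $E$ by such members, each contains a point that lies in no other. So the cover has at most $s$ members, and $\mu(E)\le sa$. Thus $\mathbb ET\le n\mu(E)\le sv$.

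For $v<s$, Steps 2 and 3 give $\mathbb ET^2\le(4K_3^2+1)sv$. Since $\Delta\le\max\{T,v\}$ and $v^2\le sv$, inequality (4) follows.

*Converse.* Take points $z_0,\dots,z_r$ as in Definition 3. Let $\mu$ put a small mass $a$ on each of $z_1,\dots,z_r$ and the rest on $z_0$. For $n=1$, the left side of (4) is at least $ra(1-a)^2$. Letting $a\to0$ shows that the factor must be at least $r$. □

### Proof of Theorem 5

*Upper bound.* Since $R\le1$, we may assume $s<\infty$. The index sets $I=\{i:h(x_i)=+1\}$ form a family with star number at most $s$. Let $C(I)$ be the number of positive labels in $I$ minus $p|I|$. Then
$$\widehat{PA}(h)=\frac{2C(I)}{m+(1-2p)|I|},\qquad m+(1-2p)|I|\ge\max\{m,|I|/2\}.$$
The positive positions are $m$ uniform draws from $\{1,\dots,N\}$ without replacement. Hoeffding's comparison and Theorem 4, with $n=m$ and $a=k/N$, give
$$\mathbb E\max_{|I|\le k}C(I)^2\le Kspk.$$
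Let slice $0$ contain the sets with $|I|\le2m$, and slice $j\ge1$ those with $2^jm<|I|\le2^{j+1}m$. On slice $j$ the denominator is at least $2^{j-1}m$. Hence
$$\mathbb ER^2\le\sum_{j\ge0}\frac{4Ksp\,2^{j+1}m}{4^{j-1}m^2}=\frac{64Ks}N.$$

*Lower bound.* Put
$$r=\min\{\max\{s-1,1\},\lfloor N/2\rfloor\}\ge\tfrac13\min\{s,N\}.$$
There are points $z_0,\dots,z_r$ and classifiers $h_1,\dots,h_r$ with $h_i(z_j)=+1$ exactly when $i=j$. For $s\ge2$ this follows from Definition 3, and for $s=1$ from the non-constant classifier.

Let $m=\lfloor\sqrt{N/(2r)}\rfloor\ge1$, so that $1/8\le rm^2/N\le1/2$. In particular, $rm\le N/2$ and $mp\le1/2$. Take $m$ copies of each of $z_1,\dots,z_r$, and fill the sample with copies of $z_0$.

Some copy of some $z_i$ with $i\ge1$ is labeled positive with probability at least
$$1-(1-rm/N)^m\ge1-e^{-1/8}>1/9.$$
In that event,
$$\widehat{PA}(h_i)\ge\frac{1-mp}{m(1-p)}\ge\frac1{2m}\ge\sqrt{\frac r{2N}}.$$
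Thus $\mathbb ER\ge\frac1{9\sqrt6}\min\{1,\sqrt{s/N}\}$, and $9\sqrt6<23$. □

### Proof of Theorem 6

Put $Q=Q(h)=p+q-2pq$ and $\gamma=p+\kappa\le3/2$. From $Q\ge\max\{p,q/2\}$ and $0\le TP=pq+PA\cdot Q/2$, we get
$$TP\le2\gamma Q,\qquad|PA|\le4\gamma.$$
Define
$$G_0=\frac{|\hat p-p|}p,\qquad G_1=\sup_h\frac{|\hat q-q|}Q,\qquad G_2=\sup_h\frac{|\widehat{TP}-TP|}Q.$$
The families $\{h=+1\}$ and $\{h=+1\}\times\{+1\}$ have star number at most $s$. On the slice $2^jp\le Q<2^{j+1}p$, their members have measure at most $2^{j+2}p$ and $2^{j+2}\gamma p$, respectively. Applying Theorem 4 to each slice and summing over $j\ge0$ gives
$$\mathbb EG_1^2\le\frac{8Ks}{Np},\qquad\mathbb EG_2^2\le\frac{8Ks\gamma}{Np}.$$
Also $\mathbb EG_0^2\le1/(Np)$.

We use the following consequence of Bousquet's (2002) inequality. For a countable class of functions with values in $[0,b]$ and variances at most $\sigma^2$, the largest absolute deviation $G$ of the empirical means satisfies
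$$G\le2\mathbb EG+\sigma\sqrt{2\ell/N}+2b\ell/N$$
with probability at least $1-e^{-\ell}$. Here $b=1/p$. We may take $\sigma^2=2/p$ for $G_0$ and $G_1$, and $\sigma^2=2\gamma/p$ for $G_2$.

Let $\omega=(s+\ell)/(Np)\le1$. With probability at least $1-\delta$,
$$G_0+G_1\le K_4\sqrt\omega,\qquad G_2\le K_4\Big(\sqrt{\gamma\omega}+\frac\ell{Np}\Big).$$
If the constant in the assumption is large enough, then $G_0+G_1\le1/2$. On this event, for every $h$,
$$|\hat Q-Q|\le|\hat p-p|+|\hat q-q|\le(G_0+G_1)Q\le Q/2,$$
$$|\hat p\hat q-pq|\le q|\hat p-p|+\hat p|\hat q-q|\le2p(G_0+G_1)Q.$$
Substituting these bounds into the identity
$$\widehat{PA}-PA=\frac{2(\widehat{TP}-TP)-2(\hat p\hat q-pq)-PA\,(\hat Q-Q)}{\hat Q}$$
gives $|\widehat{PA}-PA|\le4G_2+16\gamma(G_0+G_1)$. The claim follows from $\gamma\le2\sqrt\gamma$ and $\gamma\omega=(1+\kappa/p)(s+\ell)/N$. □
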